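\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\C{\mathcal{C}}
\def\F{\mathcal{F}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\zero{\mathbf{0}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\g{\mathbf{g}}
\def\w{\mathbf{w}}
\def\p{\mathbf{p}}
\def\abf{\mathbf{a}}
\def\bbf{\mathbf{b}}
\def\dbf{\mathbf{d}}
\def\ubf{\mathbf{u}}
\def\OPT{\mathrm{OPT}}

\title{The Update Complexity of Online Non-monotone Submodular Maximization: Tight Bounds from Gradient to Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how often a learner must update in order to maximize adversarial non-monotone DR-submodular rewards over a down-closed convex set. The algorithms of Zhang et al.\ (2022) have $1/e$-regret $O(T^{1/2})$, $O(T^{4/5})$ and $O(T^{8/9})$, and each rate equals $T/\sqrt Q$, where $Q$ is the number of updates. First, we prove that regret $\rho\ge\sqrt T$ in dimension $n$ requires $\Omega(n\log(1+T^2/(n\rho^2)))$ updates, at every constant approximation ratio and even with full information. Next, we match this bound at ratio $1/e$ with one stochastic gradient per round. The trade-off $T/\sqrt Q$ is therefore optimal up to about $n$ updates, after which the best regret falls exponentially until it reaches $\sqrt T$. If the original block schedules are kept, the exponents $4/5$ and $8/9$ can be lowered in fixed dimension to $3/5$ and $7/9$, and no further. Finally, with bandit feedback in fixed dimension, $\Theta(\log T)$ changes of action, exploration included, are necessary and sufficient for $1/e$-regret $O(T^{\zeta})$, for every $\zeta\in(0,1)$.
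\end{abstract}

\section{Introduction}
Continuous DR-submodular functions describe allocations with diminishing returns, and they are non-monotone when spending more can do harm, as in revenue maximization. In the online problem, a learner chooses an allocation in each of $T$ rounds and competes with an $\alpha$ fraction of the best fixed allocation. Computing and deploying a new allocation has a cost, so it matters how often the learner has to do it.

\citet{zhang2022} gave three algorithms with $\alpha=1/e$ over down-closed convex sets. \textbf{Meta-MFW} updates in every round and has regret $O(T^{1/2})$. \textbf{Mono-MFW} uses one gradient per round, updates once in each of $T^{2/5}$ blocks, and has regret $O(T^{4/5})$. \textbf{Bandit-MFW} sees only its rewards, updates once in each of $T^{2/9}$ blocks, and has regret $O(T^{8/9})$. All three lie on one curve: $Q$ updates give regret $T/\sqrt Q$. We ask how far any learner can go below this curve.

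The known lower bounds for learning with few switches do not answer this question, because they concern $\alpha=1$. Passing to $\alpha<1$ subtracts a constant fraction of the optimal total reward from the regret, and this can erase the entire bound. We give the answer up to constant factors. With the gradient bound and the radius normalized to one, our contributions are as follows.
\begin{enumerate}
\item We prove two lower bounds for every constant $\alpha>0$. A learner with $\alpha$-regret $\rho$, where $\sqrt T\le\rho\le cT$, must make
\[
\Omega\Big(n\log\Big(1+\frac{T^2}{n\rho^2}\Big)\Big)
\]
updates, even if it chooses their times adaptively. A learner with $Q$ blocks fixed in advance has $\alpha$-regret $\Omega(T\sqrt{\min\{n,Q\}}/Q)$. For $\alpha>1/4$, both bounds hold on the unconstrained cube, and the value $1/4$ is sharp.

\item We match the first bound, and the second up to an additive $\sqrt T$, for every $\alpha\le0.379$ with one feasible stochastic gradient query per round. In particular, the number of updates needed for $1/e$-regret $O(\sqrt T)$ is $\Theta(n\log(1+T/n))$.

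\item Under bandit feedback in fixed dimension, we show that both lower bounds remain tight in $T$. Moreover, $1/e$-regret $O(T^\zeta)$ is attainable for every $\zeta>0$ while the played action itself changes only $O(\log T)$ times. For exact regret, bandit learners need polynomially many switches \citep{dekel2014}.
\end{enumerate}

\subsection{Related Work}
\noindent\textbf{Non-Monotone Setting:}
The online ratio $1/e$ is due to \citet{thang2021}. After \citet{zhang2022}, the regret with one gradient per round was reduced to $O(T^{2/3})$ by \citet{pedramfar2024a} and to $O(\sqrt T)$ by \citet{lu2026}, who also obtained $O(T^{4/5})$ with bandit feedback. The ratio has since been raised to $0.4013$ with feasible queries \citep{al2026a}, and to $4/9$ and $2\sqrt3-3$ with queries in the cube \citep{al2026b,ad2026}. These $O(\sqrt T)$ methods update in every round. \citet{chen2026} characterized the optimal offline ratio. Such hardness results limit the ratio, whereas our lower bounds apply at ratios that are efficiently attainable.

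\smallskip\noindent\textbf{Limited Switching:}
For exact regret with $S$ switches, the minimax rate against an adaptive adversary is $\Theta(T/\sqrt S)$ \citep{chen2020}. Against an oblivious adversary, it is still $\Omega(T/S)$ in fixed dimension \citep{altschuler2018,sherman2021}. Policies that change $O(n\log T)$ times are known for \emph{stochastic} linear bandits \citep{abbasi2011}. We know of no earlier tight trade-off between updates and approximate regret for adversarial submodular rewards. Table~\ref{tab} summarizes the comparison.

\smallskip\noindent\textbf{Techniques:}
We use the reduction to online linear optimization of \citet{pedramfar2024b}. Our Lemma~\ref{lem:compare} is a simple variant of the delayed-path inequality of \citet{al2026a}, which builds on \citet{bf2019,bf2024}, and we claim no novelty for it. Log-barriers were used for approximate regret by \citet{foster2016}, and reward-dependent regret bounds were used for submodular maximization by \citet{harvey2020}. Doubling a guess of the total reward is standard \citep{auer2002}, and phases of growing length are familiar from lower bounds for batched bandits \citep{gao2019}.

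\begin{table}[t]
\centering
\caption{Guarantees at ratio $1/e$. ``Blocks'' are updates at times fixed in advance. The bandit rows treat $n$ and the feasible set as fixed.}\label{tab}
\smallskip
\resizebox{\textwidth}{!}{
\begin{tabular}{l|c|c|c}
\toprule
\textbf{Method}&\textbf{Feedback per round}&\textbf{Regret}&\textbf{Updates}\\
\midrule
Meta-MFW \citep{zhang2022}&$T^{3/2}$ gradients&$O(\sqrt T)$&$T$\\
Mono-MFW \citep{zhang2022}&1 gradient&$O(T^{4/5})$&$T^{2/5}$ blocks\\
Bandit-MFW \citep{zhang2022}&bandit&$O(T^{8/9})$&$T^{2/9}$ blocks\\
\citet{lu2026}&1 gradient&$O(\sqrt T)$&$T$\\
\midrule
Theorems~\ref{thm:lower} and \ref{thm:upper}&1 gradient&$O(\sqrt T)$&$\Theta(n\log(1+T/n))$\\
Theorems~\ref{thm:lower} and \ref{thm:upper}&1 gradient&$\Theta(\min\{\sqrt n\,T^{3/5},T^{4/5}\})$&$T^{2/5}$ blocks\\
Theorem~\ref{thm:lower}, Corollary~\ref{cor:bandit}&bandit&$\Theta(T^{7/9})$&$T^{2/9}$ blocks\\
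Theorems~\ref{thm:lower} and \ref{thm:switch}&bandit&$O(T^\zeta)$, $0<\zeta<1$&$\Theta(\log T)$ switches\\
\bottomrule
\end{tabular}}
\end{table}

\section{Preliminaries}
\noindent\textbf{Notation:}
Inequalities, exponentials and the product $\odot$ act on vectors coordinate by coordinate, and $\x\oplus\y=\x+\y-\x\odot\y$. The norm $\|\cdot\|$ is Euclidean, and $\log$ is the natural logarithm. The feasible set $\C\subseteq[0,1]^n$ is compact, convex and down-closed, meaning that $\zero\le\x\le\y\in\C$ implies $\x\in\C$. We write $R$ for an upper bound on $\max_{\x\in\C}\|\x\|$. After deleting the coordinates that vanish on $\C$, we may assume that $\C$ meets $(0,1)^n$.

\smallskip\noindent\textbf{DR-Submodularity:}
A \emph{reward} is a continuously differentiable $f:[0,1]^n\to\mathbb R_+$ whose gradient is order-reversing, that is, $\x\le\y$ implies $\nabla f(\x)\ge\nabla f(\y)$. A reward is concave on every segment with comparable endpoints.

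\smallskip\noindent\textbf{Problem Settings and $\alpha$-regret:}
An oblivious adversary fixes rewards $f_1,\dots,f_T$. The learner plays $\y_t\in\C$ and then receives feedback about $f_t$. Its $\alpha$-regret is $\alpha\,\OPT-\E\sum_tf_t(\y_t)$, where $\OPT=\max_{\y\in\C}\sum_tf_t(\y)$.

\smallskip\noindent\textbf{Updates, Blocks and Switches:}
The learner holds a \emph{plan}, which is a possibly random list of actions for the remaining rounds. An \emph{update} replaces the plan between two rounds. Both the decision to update and the new plan may depend on everything observed so far. A \emph{$Q$-block learner} may update only at $Q-1$ times fixed in advance. Mono-MFW and Bandit-MFW are block learners, since the exploration of a block can be drawn at its start. A \emph{switch} is a round with $\y_t\ne\y_{t-1}$. By using constant plans, a learner with $S$ switches is a learner with $S$ updates, so lower bounds on updates also apply to switches.

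\section{Algorithms and Main Results}
\subsection{Lower Bounds under Full Information}\label{sec:lower}
In this subsection, the learner sees all of $f_t$ after round $t$ and has unlimited computation. The adversary divides the coordinates into $k$ groups and rewards one group at a time, with a freshly hidden optimum in each. A single feasible point is optimal for all groups together, but the learner needs a separate update for each group that it wants to exploit. The adversary then repeats this phase at geometrically growing lengths. Since the rewards may stop after any phase, the learner must spend $\Omega(k)$ updates in every one.

\begin{theorem}[Proof in Appendix~\ref{app:lower}]\label{thm:lower}
For every $\alpha\in(0,1]$ there are constants $m,c>0$ such that the following holds for all $n\ge m$, on some down-closed polytope $\C\subseteq[0,1]^n$, with $R=\sqrt n$ and for sequences of rewards with $\|\nabla f_t\|\le G$.
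\begin{enumerate}
\item[(a)] Let $GR\sqrt T\le\rho\le cGRT$. If a learner has $\alpha$-regret at most $\rho$ on every sequence, then on some sequence its expected number of updates is at least
\[
c\,n\log\Big(1+\frac{G^2R^2T^2}{n\rho^2}\Big).
\]
\item[(b)] For $Q\le T$, every $Q$-block learner has $\alpha$-regret at least $cGRT\sqrt{\min\{n,Q\}}/Q$ on some sequence.
\end{enumerate}
The rewards can be taken linear. If $\alpha>1/4$, one can instead take $\C=[0,1]^n$ and quadratic rewards, with $m=4$ for $\alpha=1/e$.
\end{theorem}

\begin{remark}
With linear rewards, we may shrink $\C$ by the factor $\sqrt n$, so that $G=R=1$ and the smoothness parameter is zero. Hence the dimension-free bound $O(T^{4/5})$ of Mono-MFW is optimal among all learners with $T^{2/5}$ updates. Full information, adaptive timing and a smaller constant ratio do not help.
\end{remark}

\begin{remark}
On the cube, the lower bound is caused by non-monotonicity, since $\one$ maximizes every monotone reward. The condition $\alpha>1/4$ is sharp: by Lemma~\ref{lem:basic}(ii), always playing $\frac12\one$ gives ratio $1/4$, as the random set of \citet{fmv2011} does.
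\end{remark}

\subsection{A Matching One-shot Algorithm}\label{sec:upper}
We now allow only one gradient query per round. As in Mono-MFW, the query point may differ from the action.

\begin{assumption}\label{as:grad}
A query at $\z\in\C$ returns a vector $\widetilde\nabla f_t(\z)$ whose conditional mean is $\nabla f_t(\z)$ and whose conditional second moment is at most $G^2$.
\end{assumption}

We start from a comparison whose ratio is slightly above $1/e$. Let
\[
\beta=\frac{\frac74e^{1/4}-1}{e+2e^{1/4}-2}=0.3794\ldots
\]

\begin{lemma}[Proof in Appendix~\ref{app:tools}]\label{lem:compare}
For each $\x\in[0,1]^n$ there are an explicit point $h(\x)\in[\zero,\x]$ and an explicit distribution $\mathcal D_\x$ of pairs $(\z,\w)\in[\zero,\x]\times[0,1]^n$ with the following property. For every reward $f$, the vector $\g(f,\x)=\E_{\mathcal D_\x}[\w\odot\nabla f(\z)]$ satisfies
\begin{equation}\label{eq:compare}
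\beta f(\y)\le f(h(\x))+\langle\g(f,\x),\y-\x\rangle\qquad\text{for all }\y\in[0,1]^n.
\end{equation}
\end{lemma}

The inequality holds for infeasible $\y$ as well. Choose the vertex $\y$ of the cube that minimizes its right side, and write $\bar x_i=\min\{x_i,1-x_i\}$. Since $f(\y)\ge0$, we obtain
\begin{equation}\label{eq:self}
\sum_{i=1}^n\bar x_i\,|g_i(f,\x)|\le f(h(\x)).
\end{equation}
Thus the feedback cannot accumulate, in this weighted norm, unless the learner is collecting reward. Algorithm~\ref{alg:1} waits until the feedback has accumulated before it updates. After $O(n)$ updates, it has earned enough to pay for a restart with twice the tolerance. We use the regularizer and the norm
\[
\Psi(\x)=\frac{\|\x\|^2}{2R^2}-\frac1n\sum_{i=1}^n\log\big(x_i(1-x_i)\big),\qquad
\|\Delta\|_\x^2=\sum_{i=1}^n\min\{R^2,n\bar x_i^2\}\,\Delta_i^2 .
\]
The barrier exploits \eqref{eq:self}, and the quadratic term controls the noise. Let $D_\Psi$ be the Bregman divergence of $\Psi$, and let $\x^\circ=\arg\min_\C\Psi$.

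\begin{algorithm}[t]
\caption{Lazy Barrier Ascent (\textbf{Lazy-BA})}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} initial weight $W_0$, epoch size $N$, block length $L$.
\STATE Set $\x=\x^\circ$, $W=W_0$, $\Delta=\zero$, $k=0$.
\FOR{$t=1,\dots,T$}
\STATE Play $\y_t=h(\x)$. Draw $(\z,\w)\sim\mathcal D_\x$ and add $\hat\g_t=\w\odot\widetilde\nabla f_t(\z)$ to $\Delta$.
\IF{$L$ divides $t$ and $\|\Delta\|_\x\ge W/\sqrt N$}
\STATE $\x\leftarrow\arg\max_{\ubf\in\C}\{\langle\Delta,\ubf\rangle-WD_\Psi(\ubf,\x)\}$, \ $\Delta\leftarrow\zero$, \ $k\leftarrow k+1$.
\STATE If $k=N$, start a new epoch: $\x\leftarrow\x^\circ$, \ $W\leftarrow2W$, \ $k\leftarrow0$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Proof in Appendix~\ref{app:upper}]\label{thm:upper}
Fix $\alpha<\beta$. Under Assumption~\ref{as:grad}, the following guarantees hold on every $\C$, with constants depending only on $\alpha$.
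\begin{enumerate}
\item[(a)] For $GR\sqrt T\le\rho\le GRT$, there is a learner with $\alpha$-regret $O(\rho)$ whose expected number of switches is $O\big(n\log(1+G^2R^2T^2/(n\rho^2))\big)$.
\item[(b)] For $Q\le T$, there is a $Q$-block learner, with blocks of length $\lceil T/Q\rceil$, whose $\alpha$-regret is $O\big(GRT\sqrt{\min\{n,Q\}}/Q+GR\sqrt T\big)$.
\end{enumerate}
The learner is Algorithm~\ref{alg:1}, or blocked gradient ascent when the budget is $O(n)$ updates.
\end{theorem}

\begin{remark}
Since $1/e<\beta$, Theorems~\ref{thm:lower} and \ref{thm:upper} determine the update complexity of $1/e$-regret simultaneously in $n$, $T$ and $\rho$. With the $T^{2/5}$ blocks of Mono-MFW, the optimal regret is $\Theta(GR\min\{\sqrt n\,T^{3/5},T^{4/5}\})$.
\end{remark}

\begin{remark}
The proof uses only \eqref{eq:compare} and an unbiased estimate of $\g$. It applies to any comparison that is valid for all $\y$ in the cube, such as the one with ratio $4/9$ of \citet[Lemma~4.1]{al2026b}, with $G^2$ replaced by the second moment of the corresponding estimator. We use Lemma~\ref{lem:compare} because its queries are feasible and its second moment does not grow with $n$.
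\end{remark}

\subsection{Bandit Feedback}\label{sec:bandit}
In this subsection, the learner observes only the exact value $f_t(\y_t)$. We adopt the two conditions used for Bandit-MFW.

\begin{assumption}\label{as:bandit}
The set $\C$ contains every nonnegative vector of norm at most $r>0$, and $f_t\le M$ on $\C$ for all $t$.
\end{assumption}

\subsubsection{One-point Probes}
The gap between $\beta$ and $\alpha$ lets us smooth at a radius that does not depend on $T$. For a constant $\varepsilon\in(0,1/4)$, put $\omega=r/\sqrt n$ and
\[
P(\x,\ubf)=(1-3\varepsilon)\x+\varepsilon\omega(\one+\varepsilon\ubf),\qquad \hat f(\x)=\E_\ubf f(P(\x,\ubf)),
\]
where $\ubf$ is uniform in $[0,1]^n$. A \emph{probe} at $\x$ is generated as follows. Draw $(\z,\w)\sim\mathcal D_\x$, a uniform $\ubf$ and a uniform index $i$, and replace $u_i$ by a fair bit. The probe is the pair
\[
\p=P(\z,\ubf),\qquad \dbf=\frac{2n(1-3\varepsilon)}{\varepsilon^2\omega}(2u_i-1)\,w_i\,\mathbf e_i .
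\]
Then $f(\p)\dbf$ is an unbiased estimate of $\g(\hat f,\x)$, in the spirit of \citet{flaxman2005}. Probing with probability $\varepsilon$ in each round gives the following result.

\begin{corollary}[Proof in Appendix~\ref{app:bandit}]\label{cor:bandit}
Under Assumption~\ref{as:bandit}, Theorem~\ref{thm:upper} holds with bandit feedback, with $G$ replaced by $Mn^{3/2}/r$ and with updates in place of switches.
\end{corollary}

\begin{remark}
With the $T^{2/9}$ blocks of Bandit-MFW, the optimal $1/e$-regret in fixed dimension $n\ge4$ is therefore $\Theta(T^{7/9})$.
\end{remark}

\subsubsection{Logarithmically Many Switches}
The learner above rarely updates, but it still switches whenever it probes. We next show that, in fixed dimension, charging for these switches does not raise the complexity above $\log T$.

The difficulty is that rewards may arrive in unpredictable bursts. A probe held for a preset time is unbiased, but it may consume a whole burst. A probe held until it has collected a preset reward is biased, because its duration depends on the probed point. Algorithm~\ref{alg:2} presets the duration to a small fraction of the time recently needed to collect reward $\theta$, and interrupts if more than $\theta$ arrives. An interruption means that the pace of rewards has changed by a large factor at scale $\theta$. As the horizon is only $T$, this cannot happen at many scales around the same unit of reward. We therefore choose the scale at random.

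\begin{algorithm}[t]
\caption{Lazy Bandit Ascent (\textbf{Lazy-Bandit})}\label{alg:2}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $A,J,H,D,\lambda,V_0$ as in \eqref{eq:params}, with rewards scaled so that $M=1$.
\STATE Draw $j$ uniformly from $\{0,\dots,J-1\}$. Set $\theta=A^j$, $\x=\zero$, $t=0$.
\WHILE{$t<T$}
\STATE Let $b\le t$ be the largest integer such that the last $b$ rounds earned at most $\theta$.
\STATE Set $\ell=\max\{1,\lfloor b/H\rfloor\}$ and $\pi=D\theta/(V_0+\text{total reward so far})$.
\STATE With probability $\pi$, draw a probe $(\p,\dbf)$ at $\x$. Otherwise set $\p=P(h(\x),\one)$ and $\dbf=\zero$.
\STATE Play $\p$ for $\min\{\ell,T-t\}$ rounds, stopping early once the reward $a$ of these rounds exceeds $\theta$.
\STATE Advance $t$, and replace $\x$ by the projection of $\x+\frac{\lambda a}{D\theta}\dbf$ onto $\C$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Proof in Appendix~\ref{app:bandit}]\label{thm:switch}
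Fix $\alpha<\beta$ and $\zeta\in(0,1)$. Under Assumption~\ref{as:bandit}, Algorithm~\ref{alg:2} has $\alpha$-regret $O(MT^\zeta)$ and makes $O(\log(T+1))$ switches in expectation. The constants depend only on $n$, $r$, $\alpha$ and $\zeta$.
\end{theorem}

\begin{remark}
By Theorem~\ref{thm:lower}(a), $\Omega(\log T)$ switches are necessary at ratio $1/e$, already on $[0,1]^4$. Theorem~\ref{thm:switch} is tight only in its dependence on $T$. Its regret constant is polynomial in $n/r$, but its switching constant is exponential in a polynomial of $n/r$.
\end{remark}

\section{Conclusion}
We have shown that $1/e$-regret $\rho$ requires $\Theta(n\log(1+T^2/(n\rho^2)))$ updates, whether the learner sees each reward in full or only one stochastic gradient of it. The trade-off achieved by \citet{zhang2022} is optimal when the dimension is at least the number of updates. In fixed dimension, their block schedules allow exactly the exponents $3/5$ and $7/9$, while adaptive timing reduces the number of switches to $\Theta(\log T)$, even with bandit feedback. Whether $\mathrm{poly}(n)\log T$ switches suffice with bandit feedback remains open.

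\appendix
\section{Comparison Techniques}\label{app:tools}
We use the standard bound for projected gradient ascent \citep{zinkevich2003}. If $\x_{k+1}$ is the projection of $\x_k+\eta_k\g_k$ onto $\C$ and $\eta_1\ge\dots\ge\eta_K>0$, then for every $\y\in\C$,
\begin{equation}\label{eq:oga}
\sum_{k=1}^K\langle\g_k,\y-\x_k\rangle\le\frac{\mathrm{diam}(\C)^2}{2\eta_K}+\frac12\sum_{k=1}^K\eta_k\|\g_k\|^2 .
\end{equation}
We also need two well-known consequences of nonnegativity.

\begin{lemma}\label{lem:basic}
Let $f$ be a reward, $\x,\y\in[0,1]^n$ and $s\in[0,1]$.
\begin{enumerate}
\item[(i)] If $\x$ and $\y$ are comparable, then $f((1-s)\y+s\x)\ge(1-s)f(\y)$. Consequently, $f(\y\oplus\bbf)\ge(1-s)f(\y)$ whenever $\zero\le\bbf\le s\one$.
\item[(ii)] In general, $f((1-s)\y+s\x)\ge(1-s)^2f(\y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from concavity and $f(\x)\ge0$, with $\x=\y\oplus(\bbf/s)$ for the second claim. For (ii), apply (i) twice, first moving the coordinates with $x_i>y_i$ and then the others.
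\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $s=1/4$ and $\mu=(e^s-1)/e$. For $v\in[0,1]$, define
\begin{align*}
\abf_v&=\one-e^{-v\x},&\z_v&=(\one-\x)\odot\abf_v+\x\odot\bbf_v,\\
\bbf_v&=\one-e^{-\max\{v-s,0\}\x},&\w_v&=(\one-\x)\odot(\one-\abf_v)+1_{\{v>s\}}\,\x\odot(\one-\bbf_v).
\end{align*}
Then $\zero\le\z_v\le\x$, $\w_v\in[0,1]^n$, and $\frac{d}{dv}\z_v=\w_v\odot\x$ for $v\neq s$. Put
\[
\mathbf q=\int_0^1e^{v-1}\w_v\odot\nabla f(\z_v)\,dv,\qquad
\g(f,\x)=\frac{\mathbf q+\mu\nabla f(\x)}{1+2\mu},\qquad
h(\x)=\frac{\z_1+2\mu\x}{1+2\mu}.
\]
The distribution $\mathcal D_\x$ gives density $e^{v-1}/(1+2\mu)$ to $(\z_v,\w_v)$, probability $\mu/(1+2\mu)$ to $(\x,\one)$, and the remaining probability to $(\zero,\zero)$.

The function $\Phi(\abf,\bbf)=f((\one-\x)\odot\abf+\x\odot\bbf)$ is a reward on $[0,1]^{2n}$. Write $I=\Phi(\zero,\y)=f(\x\odot\y)$ and $U=\Phi(\y,\one)=f(\x\oplus\y)$. For $v>0$, let $\abf'=\y\oplus(\abf_v/(1-e^{-v}))\in[\y,\one]$. For every $\bbf$, diminishing returns gives
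\[
\Phi(\abf',\bbf)-\Phi(\y,\bbf)\ge\Phi(\abf',\one)-\Phi(\y,\one)\ge-U .
\]
Concavity between $\y$ and $\abf'$ then gives $\Phi(\y\oplus\abf_v,\bbf)\ge\Phi(\y,\bbf)-(1-e^{-v})U$. Diminishing returns also gives $\Phi(\y,\zero)\ge f(\y)-I$. Hence, for $v\le s$,
\[
f(\z_v+\w_v\odot\y)=\Phi(\y\oplus\abf_v,\zero)\ge f(\y)-I-(1-e^{-v})U .
\]
For $v>s$, we have $\abf_v=\abf_s\oplus\bbf_v$, so Lemma~\ref{lem:basic}(i) gives
\[
f(\z_v+\w_v\odot\y)=\Phi(\y\oplus\abf_v,\y\oplus\bbf_v)\ge e^{s-v}\Phi(\y\oplus\abf_s,\y)\ge e^{s-v}\big(f(\y)-(1-e^{-s})U\big).
\]
By concavity along $\w_v\odot\y$,
\[
\langle\w_v\odot\nabla f(\z_v),\y-\x\rangle\ge f(\z_v+\w_v\odot\y)-f(\z_v)-\tfrac{d}{dv}f(\z_v).
\]
Multiplying by $e^{v-1}$, integrating and dropping $f(\zero)/e\ge0$, we get
\[
f(\z_1)+\langle\mathbf q,\y-\x\rangle\ge\frac{(2-s)e^s-1}{e}f(\y)-\mu I-\Big(\mu-\frac se+(1-s)\mu\Big)U .
\]
The last bracket is at most $\mu$, because $(1-s)e^s\le1$. Concavity from $\x$ towards $\x\odot\y$ and towards $\x\oplus\y$ gives $I+U\le2f(\x)+\langle\nabla f(\x),\y-\x\rangle$. Finally, $\z_1\le\x$ implies $f(\z_1)+2\mu f(\x)\le(1+2\mu)f(h(\x))$. Combining these bounds and dividing by $1+2\mu$ proves \eqref{eq:compare}.
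\end{proof}

\section{Proofs in Section~\ref{sec:lower}}\label{app:lower}
\subsection{The Hard Segments}
We use either of two gadgets, each consisting of a set $\C_0\subseteq[0,1]^m$ and a random reward $\varphi$.
\begin{itemize}
\item Let $\C_0=\{\x\ge\zero:\sum_ix_i\le1\}$ and $\varphi(\x)=x_i$ for a uniform index $i$. Then $\E\varphi(\x)\le\alpha_0:=1/m$ on $\C_0$.
\item Let $\C_0=[0,1]^m$ and $\varphi(\x)=x_i(1-x_{i'})$ for a uniform ordered pair $i\ne i'$. Then
\[
\E\varphi(\x)\le\frac{(\sum_ix_i)(m-\sum_ix_i)}{m(m-1)}\le\alpha_0:=\frac{m}{4(m-1)} .
\]
\end{itemize}
In both cases $\max_{\C_0}\varphi=1$ and $\|\nabla\varphi\|^2\le2$. Choose $m$ so that $\alpha_0<\alpha$, and put $\gamma=(\alpha-\alpha_0)/3$. The second gadget allows this when $\alpha>1/4$, and $m=4$ gives $\alpha_0=1/3<1/e$. Let $\C$ be the product of $\lfloor n/m\rfloor$ copies of $\C_0$, with a factor $[0,1]$ for each leftover coordinate.

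Given an integer $1\le k\le n/m$, form $k$ disjoint groups of $b=\lfloor n/(mk)\rfloor\ge n/(2mk)$ copies each, and set
\[
v=\frac{GR}{2\sqrt{mk}} .
\]
A \emph{segment} of length $\ell$ on a group draws a fresh $\varphi$ and repeats the following reward for $\ell$ rounds: $v/b$ times the sum of $\varphi$ over the copies in the group. The squared gradient norm of this reward is at most $2v^2/b\le G^2$. Segments have two properties.
\begin{enumerate}
\item[(P1)] Given one segment on each group, a single point of $\C$ earns $v$ in every one of their rounds.
\item[(P2)] The learner's expected reward in a segment is at most $\ell v(\alpha_0+p)$, where $p$ is the probability that it updates between two rounds of the segment.
\end{enumerate}
Property (P1) holds because $\C$ is a product. For (P2), the plan held at the first round of the segment is independent of $\varphi$, so following it throughout would earn at most $\alpha_0\ell v$ in expectation. If the learner updates, it gains at most $\ell v$ more.

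\subsection{Proof of Theorem~\ref{thm:lower}}
\noindent\textbf{Part (a).}
Let $X=(GRT/\rho)^2\le T$ and $Y=\gamma^2X/(4m)$. If $c$ is small enough, then $Y\ge16$. Set
\[
k=\min\Big\{\Big\lfloor\frac nm\Big\rfloor,\Big\lfloor\frac Y{16}\Big\rfloor\Big\},\quad
B=1+\Big\lceil\frac1\gamma\Big\rceil,\quad
\ell_j=\Big\lceil\frac{\rho}{\gamma kv}\Big\rceil B^{j-1},\quad
J=1+\Big\lfloor\frac{\log(Y/(16k))}{2\log B}\Big\rfloor .
\]
Phase $j\le J$ consists of one segment of length $\ell_j$ on each group. Since $\rho/(\gamma v)=T\sqrt{k/Y}$ and $k\le Y\le T$, we have $k\ell_1\le k+T\sqrt{k/Y}\le2T\sqrt{k/Y}$. The phases therefore fit in the horizon, as their total length is at most
\[
2k\ell_J\le4T\sqrt{k/Y}\,B^{J-1}\le T .
\]

Let $\mathcal I_j$ be the random sequence that runs phases $1,\dots,j$ and then gives the zero reward. Let $s_j$ be the expected number of updates between rounds of phase $j$. This number is the same under $\mathcal I_j$ and under $\mathcal I_J$, because the two sequences have the same distribution up to the end of that phase.

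Put $V_j=k\ell_jv$, so that $\gamma V_j\ge\rho$. Under $\mathcal I_j$, property (P1) gives $\OPT\ge V_j$. The learner earns at most $\sum_{i<j}V_i\le\gamma V_j$ before phase $j$. By (P2), it earns at most $(\alpha_0+s_j/k)V_j$ in expectation during phase $j$. Averaging its regret guarantee over $\mathcal I_j$ yields
\[
\gamma V_j\ge\rho\ge\Big(\alpha-\gamma-\alpha_0-\frac{s_j}k\Big)V_j=\Big(2\gamma-\frac{s_j}k\Big)V_j .
\]
Thus $s_j\ge\gamma k$ for every $j$, and some realization of $\mathcal I_J$ forces at least $\gamma kJ$ expected updates.

If $k=\lfloor Y/16\rfloor$, then $k=\Omega(X)$, and $X\ge n\log(1+X/n)$. Otherwise $k=\Theta(n)$ and $J=\Omega(1+\log(Y/(16k)))=\Omega(\log(1+X/n))$. In both cases $\gamma kJ=\Omega(n\log(1+X/n))$, with a constant depending only on $\alpha$.

\smallskip\noindent\textbf{Part (b).}
Let $\ell=\lceil T/(2Q)\rceil\le T/Q$. Cut each block into intervals of length $\ell$, discarding at most $\ell-1$ of its rounds. At least $T/2$ rounds remain, so there are at least $\lceil Q/2\rceil$ intervals. Let $k=\min\{\lfloor n/m\rfloor,\lceil Q/2\rceil\}$. Place one segment for each group on $k$ of these intervals, and use the zero reward elsewhere. No update occurs inside a segment. By (P1) and (P2), the average regret is at least
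\[
3\gamma k\ell v=\Omega\big(GRT\sqrt{\min\{n,Q\}}/Q\big).\tag*{$\square$}
\]

\section{Proofs in Section~\ref{sec:upper}}\label{app:upper}
We first bound the cost of one update. For $\x\in(0,1)^n$ and a weight $W>0$, define the convex function
\[
S_\x(\Delta)=\sup_{\ubf\in(0,1)^n}\{\langle\Delta,\ubf-\x\rangle-WD_\Psi(\ubf,\x)\}.
\]

\begin{lemma}\label{lem:stab}
We always have $S_\x(\Delta)\le R^2\|\Delta\|^2/(2W)$. If $\|\Delta\|_\x\le W/(2\sqrt n)$, then also $S_\x(\Delta)\le\|\Delta\|_\x^2/W$.
\end{lemma}
\begin{proof}
The supremum separates over coordinates. Keeping only the quadratic part of $\Psi$ bounds the $i$-th term by $R^2\Delta_i^2/(2W)$. This proves the first claim, and it handles the coordinates with $n\bar x_i^2>R^2$ in the second.

For any other coordinate, keep only the logarithm belonging to the nearer endpoint of $[0,1]$. With $a=\pm n\bar x_i\Delta_i/W$, we have $|a|\le\sqrt n\|\Delta\|_\x/W\le1/2$, and the $i$-th term is at most
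\[
\frac Wn\sup_{z>-1}\{az-z+\log(1+z)\}=\frac Wn\big(-a-\log(1-a)\big)\le\frac Wna^2=\frac{n\bar x_i^2\Delta_i^2}W.\qedhere
\]
\end{proof}

Let $\x_t$ be the state in round $t$, and write $F_t=f_t(h(\x_t))$ and $\g_t=\g(f_t,\x_t)$. Given the past, $\hat\g_t$ has mean $\g_t$ and second moment at most $G^2$. These are the only properties of the feedback that we use.

\begin{lemma}\label{lem:lazy}
Let $\varepsilon\in(0,1)$, $K=9+2\log(1/\varepsilon)$, $N=\lceil(4K/\varepsilon)^2\rceil n$ and $W_0\ge GR\max\{L\sqrt N,\sqrt T\}$. Then Algorithm~\ref{alg:1} satisfies
\[
\beta(1-\varepsilon)^2\,\OPT\le(1+\varepsilon)\,\E\sum_tF_t+(3K+1)W_0 ,
\]
and it executes line 6 at most $N\big(1+\log_2(1+GRT/(W_0\sqrt N))\big)$ times in expectation.
\end{lemma}
\begin{proof}
The executions of line 6 divide the rounds into \emph{stages}. An epoch has at most $N$ stages, and it is \emph{complete} if line 6 is executed $N$ times in it. Let $Z$ be the sum of the weights $W$ of the complete epochs. Since the weights double, their sum over all epochs is at most $2Z+W_0$. Within an epoch, write $\theta=W/\sqrt N$.

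For an interval $I$ of rounds, let $\xi(I)=\sum_{t\in I}(\hat\g_t-\g_t)$. If $I$ ranges over the stages, or over the blocks of length $L$, then
\begin{equation}\label{eq:noise}
\E\sum_I\|\xi(I)\|^2\le G^2T\le W_0^2/R^2 .
\end{equation}
Indeed, whether two rounds $s<t$ lie in the same interval is known before round $t$, so all cross terms have mean zero.

\emph{Linear regret.} Let $\y^*$ attain $\OPT$, and set $\ubf=(1-\varepsilon)\y^*+\varepsilon\x^\circ$. Then $\ubf\ge\varepsilon\x^\circ$ and $\one-\ubf\ge\varepsilon(\one-\x^\circ)$. By the optimality of $\x^\circ$,
\[
D_\Psi(\ubf,\x^\circ)\le\Psi(\ubf)-\Psi(\x^\circ)\le\tfrac12+2\log(1/\varepsilon).
\]
Consider a stage with state $\x$ and final sum $\Delta$, and let $\x^+$ be the maximizer in line 6, whether or not the algorithm uses it. Its first-order optimality condition gives
\[
\langle\Delta,\ubf-\x\rangle\le W\big(D_\Psi(\ubf,\x)-D_\Psi(\ubf,\x^+)\big)+S_\x(\Delta).
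\]
Let $I$ be the last block of the stage, and write $\Delta=\Delta'+\xi(I)$. The sum before $I$ has $\|\cdot\|_\x$-norm less than $\theta$, and $\|\sum_{t\in I}\g_t\|_\x\le LGR\le\theta$. Hence $\|2\Delta'\|_\x\le4\theta\le W/(2\sqrt n)$, because $N\ge64n$. By convexity and Lemma~\ref{lem:stab},
\[
S_\x(\Delta)\le\tfrac12S_\x(2\Delta')+\tfrac12S_\x(2\xi(I))\le\frac{8W}N+\frac{R^2\|\xi(I)\|^2}{W_0}.
\]
Telescoping within each epoch and applying \eqref{eq:noise}, we obtain
\begin{equation}\label{eq:linear}
\E\sum_t\langle\g_t,\ubf-\x_t\rangle\le K(2\,\E Z+W_0)+W_0 .
\end{equation}

\emph{Reward of the complete epochs.} If a stage $I$ ends with line 6, then \eqref{eq:self} gives
\[
\theta\le\|\Delta\|_\x\le\sqrt n\sum_{t\in I}F_t+R\|\xi(I)\|\le\sqrt n\sum_{t\in I}F_t+\frac\theta2+\frac{R^2\|\xi(I)\|^2}{2\theta}.
\]
Therefore $W/N\le2\sqrt{n/N}\sum_{t\in I}F_t+R^2\|\xi(I)\|^2/W_0$. Summing over these stages and applying \eqref{eq:noise} again,
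\[
\E Z\le\frac{\varepsilon}{2K}\,\E\sum_tF_t+W_0 .
\]
Substitute this into \eqref{eq:linear}, apply \eqref{eq:compare} at $\ubf$, and use $f_t(\ubf)\ge(1-\varepsilon)^2f_t(\y^*)$ from Lemma~\ref{lem:basic}(ii). This proves the first claim.

\emph{Number of updates.} Suppose that $q$ epochs are complete. Summing their thresholds gives $\sqrt N\,W_0(2^q-1)\le R\sum_t\|\hat\g_t\|$, and the right side has mean at most $GRT$. Line 6 is executed at most $N(q+1)$ times, so Jensen's inequality proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\varepsilon$ with $\beta(1-\varepsilon)^2/(1+\varepsilon)\ge\alpha$, so that $N=O(n)$. By \emph{blocked gradient ascent} we mean the learner that plays $h(\x)$ throughout each block of $L=\lceil T/Q\rceil$ rounds and then takes a projected step along the block sum of $\hat\g_t$. This sum has second moment at most $L^2G^2$. With step size $R/(LG\sqrt Q)$, inequalities \eqref{eq:compare} and \eqref{eq:oga} give $\beta$-regret $O(GRT/\sqrt Q)$.

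For (a), let $X=(GRT/\rho)^2\in[1,T]$. If $X<N$, use blocked gradient ascent with $Q=\lceil X\rceil$. It has regret $O(\rho)$ and makes at most $X=O(n\log(1+X/n))$ switches. If $X\ge N$, then $T\ge N$, and Lemma~\ref{lem:lazy} with $L=1$ and $W_0=\rho$ gives both bounds.

For (b), use blocked gradient ascent if $Q<N$. Otherwise, apply Lemma~\ref{lem:lazy} with $L=\lceil T/Q\rceil$ and $W_0=GR(L\sqrt N+\sqrt T)$.
\end{proof}

\section{Proofs in Section~\ref{sec:bandit}}\label{app:bandit}
\subsection{The Properties of Probes}
Put $\kappa=(\varepsilon\omega)^2$ and $\Gamma=2n/(\varepsilon^2\omega)$.

\begin{lemma}\label{lem:probe}
If $f$ is a reward, then so is $\hat f$. Moreover, for $\x\in\C$ and $\ubf\in[0,1]^n$:
\begin{enumerate}
\item[(i)] $P(\x,\ubf)\in\C$ and $f(P(\x,\ubf))\ge\kappa\max_\C f$;
\item[(ii)] $\hat f(\x)\ge(1-3\varepsilon)^2f(\x)$ and $f(P(\x,\one))\ge(1-\varepsilon)\hat f(\x)$;
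\item[(iii)] a probe at $\x$ satisfies $\|\dbf\|\le\Gamma$ and $\E[f(\p)\dbf]=\g(\hat f,\x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\omega\one\in\C$, and hence $\omega\le1$. The map $P(\cdot,\ubf)$ is a positive scaling followed by a translation, and it sends the cube into $[\varepsilon\omega,1-\varepsilon]^n$. Thus $\hat f$ is a reward.

Write $P(\x,\ubf)=(1-3\varepsilon)\x+3\varepsilon\x'$ with $\zero\le\x'\le\omega\one$. This gives feasibility and, by Lemma~\ref{lem:basic}(ii), the first part of (ii). For any $\y\in\C$, we can also write $P(\x,\ubf)=\varepsilon\omega\y+(1-\varepsilon\omega)\x''$ with $\x''\in[0,1]^n$, so the same lemma proves (i). Next, $P(\x,\one)$ lies an $\varepsilon$ fraction of the way from $P(\x,\ubf)$ to $P(\x,\ubf)+\varepsilon\omega(\one-\ubf)\le\one$, so Lemma~\ref{lem:basic}(i) completes (ii). Finally, integrating over $u_i$ gives
\[
\partial_i\hat f(\z)=\frac{1-3\varepsilon}{\varepsilon^2\omega}\,\E\big[f(P(\z,\ubf))|_{u_i=1}-f(P(\z,\ubf))|_{u_i=0}\big],
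\]
which implies (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bandit}]
Fix $\alpha'\in(\alpha,\beta)$, and run the learner of Theorem~\ref{thm:upper} with ratio $\alpha'$ on the rewards $\hat f_t$, as follows. With probability $\varepsilon$, play a fresh probe at $\x_t$ and set $\hat\g_t=f_t(\p)\dbf/\varepsilon$. Otherwise play $P(h(\x_t),\one)$ and set $\hat\g_t=\zero$. By Lemma~\ref{lem:probe}, the estimate is unbiased with second moment at most $M^2\Gamma^2/\varepsilon$, which is a constant multiple of $(Mn^{3/2}/r)^2$. In part (a), we scale $\rho$ by the corresponding constant.

The conditional expected reward is at least $(1-\varepsilon)^2\hat f_t(h(\x_t))$. The resulting ratio is $\alpha'(1-\varepsilon)^2(1-3\varepsilon)^2$, which is at least $\alpha$ for small $\varepsilon$. While the state is unchanged, the actions are drawn independently from one distribution, so they form a single plan.
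\end{proof}

\subsection{Proof of Theorem~\ref{thm:switch}}
Scale the rewards so that $M=1$. Let $\delta=\varepsilon\kappa$, and set
\begin{equation}\label{eq:params}
\begin{gathered}
A=\frac{24}\kappa,\qquad J=\Big\lceil\frac{\zeta\log(T+1)}{\log A}\Big\rceil,\qquad
H=\Big\lceil\exp\Big(\frac{2(1+2\Gamma\sqrt n)\log A}{\zeta\delta}\Big)\Big\rceil,\\
\lambda=\frac n\delta,\qquad D=\frac{4\lambda\Gamma^2}\delta,\qquad V_0=\frac{D(T+1)^\zeta}\varepsilon .
\end{gathered}
\end{equation}
Then $1\le\theta\le(T+1)^\zeta\le V_0$, and every probing probability is at most $\varepsilon$.

Define the \emph{mass} of round $t$ as $m_t=\max_\C f_t\le1$. Let $V(t)=\sum_{s\le t}m_s$ and $V=V(T)$. These numbers do not depend on the learner. By Lemma~\ref{lem:probe}(i), the reward in round $t$ always lies in $[\kappa m_t,m_t]$.

We call the rounds played in one execution of line 7 a \emph{window}. A window is \emph{good} if its $\min\{\ell,T-t\}$ planned rounds have mass at most $\theta$, and \emph{bad} otherwise. For the fixed reward sequence, this is determined before the window's action is drawn. A good window is never stopped early. The rounds actually played in a bad window have mass greater than $\theta$, whether or not it is stopped early. Every window earns at most $\theta+1\le2\theta$. Let $V_{\rm bad}$ be the total mass of the rounds played in bad windows.

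To measure changes of pace, let $\tau(z)=\min\{t\ge0:V(t)\ge z\}$ for real $z\le V$, and let $\tau(z)=T$ for $z>V$. Define
\[
w_j(z)=1+\tau(z+A^j/8)-\tau(z-A^j/8),\qquad \Lambda_j(z)=\log\frac{w_{j+1}(z)}{w_j(z)}\ge0 .
\]
Since $1\le w_j(z)\le T+1$, telescoping gives
\begin{equation}\label{eq:scales}
\frac1J\sum_{j=0}^{J-1}\Lambda_j(z)\le\frac{\log(T+1)}J\le\frac{\log A}\zeta\qquad\text{for every }z .
\end{equation}
For the scale $j$ drawn by the algorithm, the radii in $w_j$ and $w_{j+1}$ are $\theta/8$ and $3\theta/\kappa$.

\begin{lemma}\label{lem:bad}
We have $(1+2\Gamma\sqrt n)\,\E V_{\rm bad}\le\delta V$.
\end{lemma}
\begin{proof}
Consider a bad window that plays rounds $t+1,\dots,t'$. Windows with $\ell=1$ are good, so here $H\ell\le b$. Let
\[
V(t)+\theta/8<z\le V(t')-\theta/8 .
\]
These $z$ form an interval whose length is at least half the mass of the window. For each of them, $w_j(z)\le t'-t\le\ell$. The window and the preceding $b$ rounds together earn at most $3\theta$, so $z-3\theta/\kappa\le V(t-b)$. Hence $w_{j+1}(z)\ge b\ge H\ell$, and $\Lambda_j(z)\ge\log H$.

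The intervals of different windows are disjoint, so on every run
\[
V_{\rm bad}\le\frac2{\log H}\int_0^V\Lambda_j(z)\,dz .
\]
Averaging over $j$ with \eqref{eq:scales} and using the definition of $H$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:count}
The expected number of probes is at most $4D\big(1+3H\zeta^{-1}\log A\big)\big(1+\kappa^{-1}\log(T+1)\big)$.
\end{lemma}
\begin{proof}
For an integer $i$ with $0\le i\theta/2\le V$, consider the windows that start after a round $t$ with $i\theta/2\le V(t)<(i+1)\theta/2$. Let $t_-$, $t_0$ and $t_+$ be the values of $\tau$ at $(i-1)\theta/2$, $i\theta/2$ and $(i+1)\theta/2$. Each such $t$ lies in $[t_0,t_+]$. It also has $b\ge t-t_-$, because $V(t)-V(t_-)<\theta$.

If two consecutive starting times $t<t'$ belong to this class, the first window was not stopped early. Thus $t'-t=\ell\ge(b+1)/(2H)$, and
\[
1+t'-t_-\ge\Big(1+\frac1{2H}\Big)(1+t-t_-).
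\]
The class therefore contains at most
\[
1+3H\log\frac{1+t_+-t_-}{1+t_0-t_-}\le1+3H\Lambda_j(z)
\]
windows, for every $z$ in $Z_i=[(i-1)\theta/2+\theta/8,\ i\theta/2-\theta/8]$. The last inequality holds because $w_j(z)\le1+t_0-t_-$ and $w_{j+1}(z)\ge1+t_+-t_-$.

For such $z$, each window of the class has probing probability at most $D\theta/(V_0+\kappa\max\{z,0\})$. The intervals $Z_i$ are disjoint, have length $\theta/4$, and lie in $[-V_0,V]$. Hence, on every run, the probing probabilities sum to at most
\[
4D\int_{-V_0}^V\frac{1+3H\Lambda_j(z)}{V_0+\kappa\max\{z,0\}}\,dz .
\]
Averaging over $j$ with \eqref{eq:scales} and using $V\le T$ proves the lemma.
\end{proof}

The action changes only at the start or the end of a probe, so Lemma~\ref{lem:count} gives the bound on switches. It remains to bound the regret.

Index the windows by $k$, and let $\F_k$ be the history before window $k$, including $j$. Let $\mu_k$ be the minimum of $\theta$ and the planned mass of the window. Then $\mu_k$ is $\F_k$-measurable and is at most the mass actually played, so $\sum_k\mu_k\le V$. The reward of the window satisfies $a_k\le2\mu_k$.

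Put $\hat\g_k=a_k\dbf_k/\pi_k$. Line 8 is a projected step along $\hat\g_k$ with step size $\eta_k=\lambda\pi_k/(D\theta)$. These step sizes are nonincreasing and are at least $\lambda/(V_0+V)$. Moreover,
\[
\E\big[\eta_k\|\hat\g_k\|^2\mid\F_k\big]\le\frac{4\lambda\Gamma^2\mu_k^2}{D\theta}\le\delta\mu_k .
\]
Let $\y^*$ attain $\OPT$. Since $\mathrm{diam}(\C)^2\le n$, inequality \eqref{eq:oga} gives
\begin{equation}\label{eq:banditlinear}
\E\sum_k\langle\hat\g_k,\y^*-\x_k\rangle\le\delta(V_0+V).
\end{equation}

The rounds of a good window are determined by $\F_k$. Let $f$ be the sum of their rewards. By \eqref{eq:compare}, Lemma~\ref{lem:probe} and $\pi_k\le\varepsilon$,
\[
\beta\hat f(\y^*)\le\E\big[(1-\varepsilon)^{-2}a_k+\langle\hat\g_k,\y^*-\x_k\rangle\mid\F_k\big].
\]
In a bad window, the sum of $\beta\hat f_t(\y^*)$ over the played rounds is at most their mass, and $\E[\langle\hat\g_k,\y^*-\x_k\rangle\mid\F_k]\ge-2\Gamma\sqrt n\,\mu_k$. Summing over all windows and applying \eqref{eq:banditlinear}, Lemma~\ref{lem:probe}(ii) and Lemma~\ref{lem:bad}, we get
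\[
\beta(1-3\varepsilon)^2\,\OPT\le(1-\varepsilon)^{-2}\,\E\sum_ka_k+\delta V_0+2\delta V .
\]
On every run, $\delta V=\varepsilon\kappa V\le\varepsilon\sum_ka_k$. Choose $\varepsilon$ so that $\beta(1-3\varepsilon)^2/((1-\varepsilon)^{-2}+2\varepsilon)\ge\alpha$. The $\alpha$-regret is then at most $\delta V_0=O(T^\zeta)$, which proves the theorem. \hfill$\square$

\end{document}
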